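\documentclass[conference,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{conj}{Conjecture}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\plur}{plur}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Outnumbered by Fake Nodes:\\ Optimal Certified Accuracy against Graph Injection\\ in Block Models of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph injection attack (GIA) adds fake nodes to a graph to mislead a node classifier. We determine how many such nodes the best defense can withstand while still gaining from the graph. Our setting is collective accuracy in the contextual stochastic block model with $n$ nodes, known parameters, no trusted nodes, and average degree of order $d$, a large constant. Our defenses allow arbitrary injected features and edges. Against $rn$ injected nodes, we give a variational formula for the optimal accuracy, exact at its continuity points as $d\to\infty$, and we certify that accuracy in polynomial time. If the classes have distinct internal edge densities, semidefinite programming gives certified accuracy near $1$ against $\Omega(n\sqrt d)$ injected nodes, so almost the whole graph may be fake. An exponential-time classifier then withstands $\Omega(nd/\ln d)$ nodes. Unless the features already determine the labels, both orders are optimal, the first conditionally. With $nd/\ln d$ nodes, an attack built from a graph coloring reduces every classifier to essentially the accuracy of the features alone. Under the planted coloring conjecture, $2n\sqrt d$ nodes do the same to every polynomial-time certificate.
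\end{abstract}

\section{Introduction}

Node classifiers are often deployed on networks that anyone can join. This exposes them to graph injection attacks (GIAs)~\cite{tdgia}, which leave the existing graph alone and add nodes with adversarial features and edges. Adaptive attacks break many empirical graph defenses~\cite{mujkanovic}, so certified ones are needed.

Lai, Zhu, Pan and Zhou~\cite{lai} introduced certified node classification under GIAs, using a smoothing scheme that deletes nodes and edges at random. They also identified the baseline that a defense must beat. A multilayer perceptron (MLP) ignores the graph, so test-time injection cannot affect it. Later work gave collective and deterministic certificates~\cite{collective,agnncert}. These papers analyze particular defenses, and they leave the underlying question open. \textit{How many injected nodes can any classifier withstand and still beat the MLP, and how much of that robustness can be certified efficiently?}

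\textbf{Do existing methods settle this?} There are two natural candidates.
\begin{itemize}
\item[1)] \textit{Smoothing.} The evasion certificate of~\cite{lai} needs most random samples to contain no injected edge. At large budgets this forces the smoothed model to be an MLP (Section~\ref{sec:smooth}).
\item[2)] \textit{Robust community detection.} These algorithms tolerate a limited constant fraction of corrupted nodes or edges~\cite{liu,ding23,ding25,hopkins}. They give no guarantee once fake nodes form a majority.
\end{itemize}

\textbf{Our approach.} We answer the question in contextual block models of large constant degree, with known parameters and no trusted nodes. Two features of injection are central. The clean graph survives as an induced subgraph, and mistakes on fake nodes cost nothing. Call an induced subgraph that could be the clean graph a \textit{world}. The defender need not find the genuine world. It only needs one labeling that is accurate in all worlds at once, and we compute such labelings by convex programming. Conversely, the attacker must overlay worlds that disagree on many nodes, and a graph coloring lets it do so.

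\begin{table}[t]
\centering
\caption{Optimal collective accuracy against $\rho$ injected nodes of unrestricted degree, as $n\to\infty$ and then $d\to\infty$. The first row holds where $\Gamma$ is continuous. The starred entry assumes Conjecture~\ref{conj}.}
\label{tab}
\begin{tabular}{lcc}
\hline
budget & attainable & efficiently certifiable\\ \hline
$\rho=rn$ & $\Gamma(r)$ & $\Gamma(r)$\\
$n\ll\rho\ll n\sqrt d$ & $a_1$ & $a_1$\\
$n\sqrt d\ll\rho\ll nd/\ln d$ & $a_1$ & $a_0$ $(*)$\\
$\rho\ge nd/\ln d$ & $a_0$ & $a_0$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} shows the answer. Here $a_0$ is the best accuracy from a node's own features, and $a_1$ is the best accuracy when the internal edge density of its class is also revealed. The function $\Gamma$ is defined in Section~\ref{sec:opt} and decreases to $a_1$. In a generic model the internal densities are distinct, and then $\Gamma\equiv a_1=1$.

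\textbf{Implications.} In a generic model of large enough degree, one can certify that $99\%$ of the genuine nodes are labeled correctly when $99\%$ of all nodes are fake. The usual symmetric two-class model is exceptional, since it collapses to the MLP before the fake nodes form a majority. Also, under the conjecture, some gap between true and efficiently certified robustness is unavoidable for every defense that is robust up to the optimal budget.

Within this model, our contributions are:
\begin{itemize}
\item the optimal accuracy for budgets linear in $n$, with a polynomial-time classifier and certificate that approach it;
\item a certificate for $\Omega(n\sqrt d)$ injected nodes of arbitrary degree, whose soundness needs no distributional assumption;
\item the order $nd/\ln d$ of the largest budget at which any classifier beats the MLP by a fixed margin, whenever $a_1>a_0$;
\item a reduction showing that efficient certification at $2n\sqrt d$ nodes would refute the planted coloring conjecture.
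\end{itemize}

\textbf{Organization.} Sections~\ref{sec:back} and~\ref{sec:prob} set up the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:impl} treats implementation and Section~\ref{sec:eval} works out examples. Related work, limitations and conclusions follow. The appendix contains the full proofs.

\section{Background}
\label{sec:back}

\subsection{Node Classification in Block Models}

We use a general form of the contextual stochastic block model (CSBM)~\cite{csbm}. A \textit{model} with $k$ classes has two parts:
\begin{itemize}
\item nonzero measures $\nu_1,\dots,\nu_k$ on a feature space $\mathcal X$, whose sum $\mu$ is a probability measure;
\item a symmetric matrix $B\in[0,1]^{k\times k}$ with largest entry $1$.
\end{itemize}
The nodes $u\in V=[n]$ receive independent features and labels $(x_u,y_u)$, with $\mathbb P(x_u\in\cdot\,,y_u=i)=\nu_i$. Each pair of distinct nodes is then joined independently with probability $P_{uv}=B_{y_uy_v}d/n$. The resulting graph $G$ includes the features but not the labels. The model and $d$ are fixed, and ``w.h.p.'' means with probability tending to $1$ as $n\to\infty$.

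Let $f_i=\mathrm d\nu_i/\mathrm d\mu$ be the class posteriors. Let $\delta$ be the least gap between distinct entries of $B$, with $\delta=1$ if $B$ is constant. We call $B_{ii}$ the \textit{level} of class $i$. For a level $b$, let $h(x,b)$ be a class of that level maximizing $f_i(x)$. Put
\[
a_0=\int\max_i f_i\,\mathrm d\mu,\qquad
a_1=\sum_{\text{levels }b}\int\max_{i:B_{ii}=b}f_i\,\mathrm d\mu .
\]
Thus $a_0$ is the accuracy of an ideal MLP, and $a_1=\mathbb P(h(x_u,B_{y_uy_u})=y_u)\ge a_0$.

We write $A$ for the adjacency matrix of $G$, $A_S$ for its principal submatrix on $S$, and $J$ for an all-ones matrix. The entrywise product is $\circ$, and $\|\cdot\|$ is the spectral norm. The notation $\pm E\preceq F$ means $-F\preceq E\preceq F$. For a vector $w$, let $w(S)=\sum_{u\in S}w_u$. For measures, $|\cdot|$ is the total variation norm and $\wedge$ is the largest common minorant.

\subsection{Smoothing and the MLP Baseline}
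\label{sec:smooth}

Node-aware bi-smoothing~\cite{lai} deletes nodes with probability $p_n$ and edges with probability $p_e$, and takes a majority vote. Put $z=p_e+p_n-p_ep_n$. Its evasion certificate for $\rho$ nodes of degree $\tau$ requires $\tilde p=(p_n+(1-p_n)z^\tau)^\rho>1/2$. By Jensen's inequality, a genuine node of degree at most $\rho\tau$ is then isolated with probability at least $p_n+(1-p_n)z^{\rho\tau}\ge\tilde p>1/2$. With a message-passing base classifier, the vote at that node therefore depends on its own features alone.

\subsection{Sparse Random Graphs}

For a graph $H$, let $U(H)$ be the set of nodes of degree above $2d$. Let $U^+(H)$ consist of these nodes and their neighbors.

\begin{fact}
\label{fact}
There is an absolute constant $K$ such that the following hold w.h.p.\ for every sufficiently large fixed $d$.
\begin{itemize}
\item[(i)] The random graph $H\sim\mathbb G(n,d/n)$ has $|U^+(H)|\le n/d$ and chromatic number at most $0.6\,d/\ln d$.
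\item[(ii)] In the CSBM, $S=V\setminus U(G)$ satisfies $|S|\ge n-n/d$ and $\|A_S-P_S\|\le K\sqrt d$.
\end{itemize}
\end{fact}

The size bounds follow from the law of large numbers for degrees and Poisson tail bounds. The chromatic number is $(1+o_d(1))d/(2\ln d)$~\cite{achlioptas}. The norm bound is the regularization theorem of Le, Levina and Vershynin~\cite{llv}, applied conditionally on the labels after deleting the edges at $U(G)$.

The \textit{planted $q$-coloring} model colors nodes independently and uniformly. It joins each differently colored pair with probability $\frac q{q-1}\frac dn$. Our one conditional result uses the following standard conjecture.

\begin{conj}[\cite{decelle}; evidence in \cite{hs17,bbkmw}]
\label{conj}
For fixed $d<(q-1)^2$, no randomized polynomial-time test distinguishes planted $q$-coloring from $\mathbb G(n,d/n)$ with error probability tending to $0$.
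\end{conj}

\section{Problem Statement}
\label{sec:prob}

\subsection{Threat Model}

We use the perturbation set of~\cite{lai}. A graph $G'$ lies in $\mathcal B_{\rho,\tau}(G)$ if it contains $G$ as an induced subgraph and has at most $\rho$ further nodes, each with arbitrary features and degree at most $\tau$. We allow $\tau=\infty$. The attacker knows $G$, the labels and the classifier. It may rename all nodes, so names do not reveal which are genuine. We write $N$ for the number of nodes of $G'$ and $A'$ for its adjacency matrix.

The classifier $g$ knows the model, $n$, $d$ and the budget, and it observes only $G'$. This corresponds to an evasion attack on a new test graph. The classifier may toss coins after the attack.

\subsection{Goal of Provable Defense}

As in collective certification~\cite{schuchardt,collective}, one attacked graph must serve against all nodes. The \textit{robust accuracy} of $g$ on $(G,y)$ is
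\[
\inf_{G'\in\mathcal B_{\rho,\tau}(G)}\ \frac1n\sum_{v\in V}\mathbb P\big(g_v(G')=y_v\big),
\]
where the probability is over the coins of $g$. A \textit{certificate} for $g$ is a deterministic algorithm that maps every labeled $n$-node graph to a lower bound $\xi(G,y)\in[0,1]$ on this quantity.

An accuracy $a$ is \textit{attainable} at $(\rho,\tau)$ if some classifier has robust accuracy at least $a$ w.h.p.\ over the CSBM. It is \textit{efficiently certifiable} if some classifier has a polynomial-time certificate with $\xi\ge a$ w.h.p. Neither definition limits the running time of the classifier. For statements about running time, we assume that $B$ and $d$ are rational, and that sampling $(x_u,y_u)$ and evaluating $f_i$ take constant time.

\section{Certified Robustness against GIA}
\label{sec:main}

\subsection{The Optimal Accuracy}
\label{sec:opt}

We first describe how $T$ worlds can share nodes. A \textit{pattern} $s\in\{0,1,\dots,k\}^T$ lists the labels of a node in the $T$ worlds, with $0$ meaning absent. An \textit{overlay} is a finite measure $\omega$ on pairs $(x,s)$, for some $T\ge1$, with two properties.
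\begin{itemize}
\item[(O1)] For all $t$ and all $i\ge1$, the feature marginal of $\omega$ on $\{s_t=i\}$ is $\nu_i$.
\item[(O2)] For any patterns $s,s'$ of positive mass, possibly equal, $B_{s_ts'_t}$ is the same for all $t$ with $s_t,s'_t\neq0$.
\end{itemize}
So each world has the right population, and worlds agree on the edge probability of every pair that they share. A \textit{private} pattern, meaning one with a single nonzero entry, never violates (O2). Define
\begin{gather*}
\plur(s)=\max_{i\ge1}\frac{|\{t:s_t=i\}|}{T},\qquad \val(\omega)=\int\plur\,\mathrm d\omega,\\
\Gamma(r)=\inf\{\val(\omega):\omega\text{ an overlay},\ |\omega|\le1+r\}.
\end{gather*}
The function $\Gamma$ depends on the model, but not on $n$ or $d$.

\begin{thm}[Main theorem]
\label{thm:main}
For every model and $\eps>0$ there are $c,L>0$ with the following property. Let $r\ge\eps$, and let $d$ be fixed and sufficiently large in terms of the model, $\eps$ and $r$.
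\begin{itemize}
\item[(a)] Accuracy $\Gamma(r+\eps)-\eps$ is efficiently certifiable at $(rn,\infty)$, with a polynomial-time classifier. Accuracy $\Gamma(r-\eps)+\eps$ is not attainable at $(rn,\ln n)$.
\item[(b)] Accuracy $a_1-\eps$ is efficiently certifiable at $(cn\sqrt d,\infty)$, with a polynomial-time classifier.
\item[(c)] Accuracy $a_1-\eps$ is attainable at $(cnd/\ln d,\infty)$. Accuracy $a_0+\eps$ is not attainable at $(nd/\ln d,\,2Ld)$.
\item[(d)] Under Conjecture~\ref{conj}, accuracy $a_0+\eps$ is not efficiently certifiable at $(2n\sqrt d,\,2Ld)$.
\end{itemize}
\end{thm}

The next three subsections give the ingredients, and the appendix assembles them. Parts (b)--(d) immediately imply the following.

\begin{corollary}
Fix a model and a target accuracy $a\in(a_0,a_1)$, and let $\tau=\infty$. For large $d$, the largest budget at which $a$ is attainable is $\Theta(nd/\ln d)$. Under Conjecture~\ref{conj}, the largest budget at which $a$ is efficiently certifiable is $\Theta(n\sqrt d)$.
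\end{corollary}

To evaluate $\Gamma$, call an injection $\sigma$ from a set $C\subseteq[k]$ into $[k]$ a \textit{partial symmetry} if $B_{\sigma(i)\sigma(j)}=B_{ij}$ for all $i,j\in C$. It is \textit{harmful} if $|\nu_i\wedge\nu_{\sigma(i)}|>0$ for some $i\ne\sigma(i)$. With $\min\emptyset=\infty$, put
\[
r^*=\min_{\sigma\text{ harmful}}\Big(1-\sum_{i\in C}|\nu_i\wedge\nu_{\sigma(i)}|\Big).
\]

\begin{thm}
\label{thm:gamma}
\begin{itemize}
\item[(i)] $\Gamma$ is nonincreasing, and $\Gamma(r)\to a_1$ as $r\to\infty$.
\item[(ii)] Suppose that no classes $i\ne j$ have $B_{ii}=B_{ij}=B_{jj}$. Then $\Gamma(r)=1$ if and only if $r<r^*$.
\item[(iii)] If $k=2$ and $B_{11}=B_{22}\ne B_{12}$, then $\Gamma(r)=1$ for $r<2a_0-1$, and $\Gamma(r)=a_0$ otherwise.
\end{itemize}
\end{thm}
\begin{proof}
(Sketch) By (O2), a node has the same level in all its worlds, and a large overlay can hide everything else about its label. Two worlds can disagree on shared nodes only along a partial symmetry. Appendix~\ref{app:gamma} gives the proof.
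\end{proof}

By part (i) and Theorem~\ref{thm:main}(a), the value $a_1$ in Theorem~\ref{thm:main}(b,c) cannot be increased.

\subsection{A Certificate against a Fake Majority}

The attacker controls the degree of every node, but it cannot change the edge density inside a genuine class. For $p\in[0,1)$ and $\kappa\ge1$, let $\mathcal K_p$ be the set of diagonals $w$ of symmetric $N\times N$ matrices $W$ satisfying
\begin{equation}
\label{eq:body}
W\succeq ww^\top,\qquad \pm(A'-pJ)\circ W\preceq\kappa\Diag(w).
\end{equation}
This is a convex relaxation of the node sets that look random with density $p$. Let $w^p$ maximize $\sum_u\ln w_u$ over $\mathcal K_p$. \textit{Density voting} assigns to each node $u$ the candidate density $p$ with the largest $w^p_u$.

\begin{thm}
\label{thm:vote}
Run density voting on any $N$-node graph $G'$, with at most $k$ candidate densities that are pairwise at least $\Delta$ apart. For every candidate $p$ and every node set $S$ with $\|A'_S-pJ\|\le\kappa$, all but at most $\sqrt{2k\kappa N/\Delta}$ nodes of $S$ are assigned $p$.
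\end{thm}
\begin{proof}
(Sketch) The logarithmic objective forces $w^p$ to cover all such sets $S$ at once. The constraints allow each other density a total weight of at most $2\kappa/\Delta$ on $S$. Appendix~\ref{app:vote} gives the proof.
\end{proof}

For a set $S$ of genuine nodes we have $A'_S=A_S$. The hypothesis can therefore be checked on the clean graph, once for all attacks.

\subsection{The Optimal Certificate for Linear Budgets}

To reach $\Gamma(r)$ we also need the densities between classes. Call a symmetric matrix $P$ \textit{$\gamma$-bounded} if $\pm P\preceq R$ for some $R$ with diagonal entries at most $\gamma$. The CSBM matrix $P$ is $(kd/n)$-bounded: since $\|B\|\le k$, we may take $R_{uv}=\frac{kd}n\one[y_u=y_v]$.

\begin{thm}
\label{thm:denoise}
Given any $N$-node graph $G'$ and $\kappa,\gamma>0$, one can compute in polynomial time a symmetric matrix $\hat P$ with the following property. For every node set $S$ and every $\gamma$-bounded matrix $P$ on $S$ with $\|A'_S-P\|\le\kappa$,
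\[
\sum_{u,v\in S}|\hat P_{uv}-P_{uv}|\le3|S|\sqrt{\kappa\gamma N}.
\]
\end{thm}
\begin{proof}
(Sketch) We apply the logarithmic objective to pairs of nodes. Appendix~\ref{app:denoise} gives the program and its analysis.
\end{proof}

Thus a single matrix denoises all worlds simultaneously. Given $\hat P$, we cover the worlds by polynomially many polytopes and solve a zero-sum game against them. If the value of this game were much below $\Gamma(r+\eps)$, we could round the opponent's strategy to an overlay that contradicts the definition of $\Gamma$. Appendix~\ref{app:linear} carries this out.

\subsection{The Coloring Attack}

A large set cannot have two densities, but an independent set looks the same under every labeling. Worlds that meet only in independent sets can therefore disagree freely.

A \textit{thinning} of a graph $H$ on $[n]$ draws $(x_u,y_u)$ as in the CSBM and keeps each edge $uv$ of $H$ independently with probability $B_{y_uy_v}$. A thinning of $\mathbb G(n,d/n)$ is exactly the CSBM.

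\begin{thm}
\label{thm:attack}
Let $q$ be prime, let $L\le q$ be a positive integer, and let $H$ be any $q$-colorable graph on $[n]$. Let $(G,y)$ be a thinning of $H$. There is a random attack in $\mathcal B_{(q-1)n,\,2Ld}(G)$ under which every classifier has expected accuracy at most
\[
a_0+L^{-1/2}+|U^+(H)|/n .
\]
\end{thm}
\begin{proof}
(Sketch) Make $q$ copies of each color class, and regard them as points of the plane $\mathbb F_q^2$. Place a resampled world on each line with one of $L$ slopes. Two lines meet in at most one point, so the worlds do not interfere. Appendix~\ref{app:attack} gives the proof.
\end{proof}

The chromatic number of $\mathbb G(n,d/n)$ now gives the limit $nd/\ln d$. Moreover, certifying a gain over the MLP at budget $(q-1)n$ shows that $H$ is not $q$-colorable, which is the source of part (d).

\section{Implementation in Practice}
\label{sec:impl}

Algorithm~\ref{alg} gives the classifier and certificate of Theorem~\ref{thm:main}(b). Neither uses sampling. By Theorem~\ref{thm:vote}, the certificate is sound on every graph and for every $\kappa\ge1$.

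\begin{algorithm}[h]
\caption{Density voting and its certificate}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE The model, $n$, $d$, $\kappa$ and the budget $\rho$.
\STATE \textbf{Classify} $G'$: compute $w^{bd/n}$ for each level $b$.
\STATE For each node $v$, choose $b$ maximizing $w_v^{bd/n}$ and output $h(x_v,b)$.
\STATE \textbf{Certify} $(G,y)$: let $S_i=\{v\notin U(G):y_v=i\}$ and $n_i=|\{v\in S_i:h(x_v,B_{ii})=i\}|$.
\STATE Reset $n_i$ to $0$ if $\|A_{S_i}-\frac dnB_{ii}J\|>\kappa$.
\RETURN $\xi=\frac1n\sum_i\max\big\{0,\ n_i-\sqrt{2k\kappa n(n+\rho)/(\delta d)}\big\}$.
\end{algorithmic}
\end{algorithm}

\textbf{Numerical precision.} Both logarithmic programs have bounded feasible regions and explicit strictly feasible points, given in the appendix. The ellipsoid method therefore finds, in polynomial time, a feasible point within any fixed $\eta>0$ of the optimum. Let $\varrho_j$ be the ratios of the arguments of the logarithms at this point to those at the optimum. First-order optimality gives $\sum_j(\varrho_j-1)\le0$, so $\sum_j(\varrho_j-1-\ln\varrho_j)\le\eta$. Each term is nonnegative, hence each $\varrho_j=1\pm O(\sqrt\eta)$. The constants in Theorems~\ref{thm:vote} and~\ref{thm:denoise} leave room for this factor, so the proofs treat exact optima.

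\section{Evaluation}
\label{sec:eval}

We evaluate the theorems in closed form on three models, with $\tau=\infty$ and $d\to\infty$.

\textbf{Two symmetric classes.} Take balanced classes with $B_{11}=B_{22}\neq B_{12}$, and Gaussian features on which the ideal MLP has accuracy $0.7$. Accuracy near $1$ is efficiently certifiable at $\rho=rn$ for every $r<0.4$. For $r>0.4$, the optimal accuracy is $0.7$.

\textbf{Two generic classes.} Take class proportions $(\frac14,\frac34)$, uninformative features, and $(B_{11},B_{12},B_{22})=(1,\frac14,\frac12)$. Both classes have expected degree $7d/16$, so degrees do not reveal labels. Here $a_0=\frac34$ and $a_1=1$. Accuracy near $1$ is efficiently certifiable for $\rho\ll n\sqrt d$ and attainable for $\rho\ll nd/\ln d$.

\textbf{Three plateaus.} Take three equal classes and uninformative features. Let $B$ have diagonal $(1,1,\frac12)$, with $B_{12}=B_{13}=0$ and $B_{23}=\frac14$. The cheapest harmful symmetry swaps classes $1$ and $2$ and omits class $3$. So $r^*=\frac13$, and the corresponding overlay has value $\frac23=a_1$. The optimal accuracy falls from $1$ to $\frac23$ at $\rho=n/3$. It falls again, to $a_0=\frac13$, when $\rho$ has order $nd/\ln d$.

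\section{Related Work}

Graph smoothing was developed for edge modification~\cite{bojchevski} and extended to injection in~\cite{lai}. Building on~\cite{schuchardt}, Lai et al.~\cite{collective} gave a collective injection certificate and evaluated it at budgets of about $5\%$ of the graph. AGNNCert~\cite{agnncert} votes over subgraphs and allows injected nodes of any degree. Gosch et al.~\cite{gosch} certify against label and structure poisoning. These methods apply to trained networks on real data, but they do not determine the best accuracy over all defenses.

Block models with outlier nodes go back to Cai and Li~\cite{caili}. Robust algorithms now reach minimax error rates~\cite{liu,ding25}, the Kesten--Stigum threshold~\cite{ding23}, and nearly Bayes-optimal accuracy~\cite{hopkins}. They handle weaker signals than we do, under much smaller budgets. List-decodable and semirandom recovery~\cite{csv,feige,mmt} allow a corrupted majority, but they restrict the edges at genuine nodes and return lists or use side information. Bressan et al.~\cite{bressan} identify injected nodes through label queries, assuming that they have few genuine neighbors. To our knowledge, no earlier result gives the optimal accuracy under injection or the two superlinear thresholds.

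Several of our tools are borrowed. Maximally spread solutions of relaxations are used in list decoding~\cite{kkk,ry}. Density voting is an approximate analogue of the antiblocking relation between cliques and independent sets, and its objective is the entropy of a convex corner~\cite{cklms}. Linearization by sampling comes from~\cite{akk,lmm}. The formula for $\Gamma$ is related in spirit to the multimarginal transport formula for adversarial risk~\cite{gjk}. The gap between $\sqrt d$ and $d/\ln d$ is well known for certifying chromatic numbers~\cite{bbkmw}. Its connection to injection appears to be new.

\section{Limitations and Future Work}

The optimality results are asymptotic in $d$. We report no experiments, and the certificates may be vacuous on sparse benchmarks. The exponent of the running time in Theorem~\ref{thm:main}(a) depends on the model, $\eps$ and $r$. The guarantees bound the number of errors without saying which nodes are correct. We do not treat unknown parameters, trusted nodes, or degree budgets below those stated for our attacks. Finally, part (d) concerns certificates. Whether a polynomial-time classifier can be robust, without a certificate, up to order $nd/\ln d$ remains open.

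\section{Conclusion}

In contextual block models of large degree, robustness to injection is governed by how copies of the model can overlap. Partial symmetries allow harmful overlaps at linear cost. When the internal densities are distinct, a substantial attack needs order $nd/\ln d$ nodes, and a coloring supplies one at that cost. Efficient certificates reach order $n\sqrt d$ and, under the planted coloring conjecture, no further.

\appendices
\section{Theoretical Proofs}

\subsection{Two Lemmas}

\begin{lemma}
\label{lem:vote}
Take at most $k$ compact convex sets $\mathcal K_p\subseteq[0,1]^N$, each containing a positive vector. Let $w^p$ maximize $\sum_u\ln w_u$ on $\mathcal K_p$, and assign to each $u$ an index $p$ maximizing $w^p_u$. Suppose that $\one_S\in\mathcal K_p$, and that $w(S)\le\lambda$ for all $w\in\mathcal K_{p'}$ with $p'\ne p$. Then at most $\sqrt{(k-1)\lambda N}$ nodes of $S$ are not assigned $p$.
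\end{lemma}
\begin{proof}
The derivative of the objective at $w^p$ in the direction $\one_S-w^p$ is nonpositive, so $\sum_{u\in S}1/w^p_u\le N$. Let $F\subseteq S$ be the nodes not assigned $p$. Each $u\in F$ has $w^p_u\le w^{p'}_u$ for some $p'\neq p$, so $w^p(F)\le(k-1)\lambda$. By Cauchy--Schwarz,
\[
|F|^2\le w^p(F)\sum_{u\in F}1/w^p_u\le(k-1)\lambda N.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:plur}
If $s_1,\dots,s_T$ are i.i.d.\ with $\mathbb P(s_t=i)=\pi_i$, then $\mathbb E\plur(s)\le\max_{i\ge1}\pi_i+T^{-1/2}$.
\end{lemma}
\begin{proof}
The empirical frequencies $\hat\pi$ satisfy $\mathbb E\|\hat\pi-\pi\|_2^2\le1/T$, so $\mathbb E\|\hat\pi-\pi\|_\infty\le T^{-1/2}$.
\end{proof}

\subsection{Density Voting}
\label{app:vote}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
The set $\mathcal K_p$ is convex by the Schur complement. It is a compact subset of $[0,1]^N$ because $w_u\ge w_u^2$. The matrix $W=I/(2N)$ is strictly feasible. Taking $W=\one_S\one_S^\top$ shows that $\one_S\in\mathcal K_p$.

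Let $w\in\mathcal K_{p'}$ with witness $W$, where $p'\ne p$. Testing~\eqref{eq:body} against $\one_S$ gives $|\langle A'_S-p'J,W_S\rangle|\le\kappa w(S)$. Since $W_S\succeq0$ has trace $w(S)$, the hypothesis on $S$ gives $|\langle A'_S-pJ,W_S\rangle|\le\kappa w(S)$. Subtracting, and using $W\succeq ww^\top$,
\[
\Delta\,w(S)^2\le|p-p'|\,\langle J,W_S\rangle\le2\kappa\,w(S).
\]
Apply Lemma~\ref{lem:vote} with $\lambda=2\kappa/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use Algorithm~\ref{alg} with $\kappa=K\sqrt d$. It is sound by Theorem~\ref{thm:vote} with $\Delta=\delta d/n$. By Fact~\ref{fact}(ii) and the law of large numbers, w.h.p.\ every norm test passes and $\sum_in_i\ge(a_1-2/d)n$. At $\rho=cn\sqrt d$ this gives
\[
\xi\ge a_1-2/d-k\sqrt{2kK(c+d^{-1/2})/\delta}.
\]
The right side is at least $a_1-\eps$ for small $c$ and large $d$.
\end{proof}

\begin{proof}[Proof of the first claim of Theorem~\ref{thm:main}(c)]
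Put
\[
\lambda=\Big\lceil\frac{40n\ln d}{\delta^2d}\Big\rceil+1,\qquad \Lambda=\binom\lambda2\frac dn .
\]
Call a node set of $G'$ \textit{$b$-uniform} if the number of edges in each of its $\lambda$-subsets differs from $b\Lambda$ by less than $\delta\Lambda/2$. Singletons are uniform vacuously. Two sets that are uniform at different levels share fewer than $\lambda$ nodes.

Condition on the labels. By Bernstein's inequality, a fixed $\lambda$-subset of class $i$ violates the condition for $b=B_{ii}$ with probability at most $2e^{-\delta^2\Lambda/10}\le2d^{-2\lambda}$. There are at most $(en/\lambda)^\lambda\le d^\lambda$ such subsets. So w.h.p.\ every genuine class is uniform at its own level, and no injection changes this.

Apply Lemma~\ref{lem:vote} to the convex hulls of the indicators of $b$-uniform sets, with one hull for each level $b$. At most $k\sqrt{k\lambda N}$ genuine nodes receive a wrong level. For $\rho=cnd/\ln d$, this is $O\big(n\sqrt{c+\ln d/d}\big)$, which is at most $\eps n/2$ for small $c$ and large $d$. Output $h(x_v,b)$ at a node $v$ of assigned level $b$. With the true levels this rule has accuracy $a_1+o(1)$ w.h.p., which proves the claim.
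\end{proof}

\subsection{Simultaneous Denoising}
\label{app:denoise}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
Suppose that $\pm E\preceq F$ and $\pm Q\preceq R$. By the Schur product theorem, $(F+E)\circ(R\mp Q)+(F-E)\circ(R\pm Q)\succeq0$. Expanding gives
\begin{equation}
\label{eq:schur}
\pm E\circ Q\preceq F\circ R .
\end{equation}
Taking $F=\kappa I$ and summing all entries shows that
\begin{equation}
\label{eq:dual}
|\langle E,Q\rangle|\le\kappa\tr R\quad\text{whenever }\|E\|\le\kappa .
\end{equation}

\textit{The program.} Let $\mathcal C$ be the convex cone of quadruples $(W,Q,R,Y)$ of symmetric $N\times N$ matrices that satisfy the following, where $D$ is the diagonal part of $W$:
\begin{gather}
W\succeq0,\qquad\pm Q\preceq R,\qquad R_{uu}\le\gamma W_{uu}\ \ \forall u,\label{eq:c1}\\
\begin{pmatrix}W_{uv}&Q_{uv}\\Q_{uv}&Y_{uv}\end{pmatrix}\succeq0\quad\forall u,v,\label{eq:c2}\\
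\pm(A'\circ W-Q)\preceq\kappa D,\quad\pm(A'\circ Q-Y)\preceq\kappa\gamma D.\label{eq:c3}
\end{gather}
Maximize $\sum_{u,v}\ln W_{uv}$ over the slice $D=I$, and set $\hat P_{uv}=Q_{uv}/W_{uv}$. The slice is compact, since~\eqref{eq:c1} bounds $W,Q,R$ and then~\eqref{eq:c3} bounds $Y$. For $t=\min(1,\kappa,\kappa\gamma)/(2N)$, the point $((1-t)I+tJ,\,0,\,\gamma I/2,\,tJ)$ is strictly feasible. Hence an optimum $(W,Q,R,Y)$ exists, and all its $W_{uv}$ are positive.

\textit{Coverage.} Fix $S$ and $P$ as in the statement, and let $R^*$ witness that $P$ is $\gamma$-bounded. Put $E=A'_S-P$. After padding with zeros, $(\one_S\one_S^\top,P,R^*,P\circ P)$ lies in $\mathcal C$. Only the last constraint needs checking, and~\eqref{eq:schur} gives $\pm E\circ P\preceq\kappa I\circ R^*\preceq\kappa\gamma I$ on $S$.

The cone is preserved when all four matrices are multiplied on both sides by one positive diagonal matrix. Add $t\ge0$ times the quadruple above to the optimum, and rescale in this way to restore $D=I$. The objective increases by
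\[
\sum_{u,v\in S}\ln(1+t/W_{uv})-N|S|\ln(1+t).
\]
The derivative at $t=0$ is nonpositive, so
\begin{equation}
\label{eq:cover}
\sum_{u,v\in S}1/W_{uv}\le N|S| .
\end{equation}

\textit{Accuracy.} Restrict all matrices to $S$. By~\eqref{eq:c2} we have $Q_{uv}^2/W_{uv}\le Y_{uv}$, and so
\begin{align*}
\sum_{u,v}W_{uv}(\hat P_{uv}-P_{uv})^2
&\le\langle J,Y\rangle-2\langle P,Q\rangle+\langle P,P\circ W\rangle\\
&=\langle J,Y-A'\circ Q\rangle+\langle E,Q\rangle\\
&\quad+\langle A'\circ W-Q,P\rangle-\langle E,P\circ W\rangle .
\end{align*}
Each of these four terms is at most $\kappa\gamma|S|$ in absolute value. For the first, use~\eqref{eq:c3}. For the second, use~\eqref{eq:dual} and~\eqref{eq:c1}. For the third, use~\eqref{eq:dual}, \eqref{eq:c3} and $\pm P\preceq R^*$. For the fourth, use~\eqref{eq:dual} and $\pm P\circ W\preceq R^*\circ W$, which follows from~\eqref{eq:schur}.

Cauchy--Schwarz and~\eqref{eq:cover} now give
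\[
\sum_{u,v\in S}|\hat P_{uv}-P_{uv}|\le\sqrt{4\kappa\gamma|S|\cdot N|S|}=2|S|\sqrt{\kappa\gamma N}.\qedhere
\]
\end{proof}

\subsection{Linear Budgets}
\label{app:linear}

\begin{proof}[Proof of the first claim of Theorem~\ref{thm:main}(a)]
Fix an integer $T\ge(3(1+r)/\eps)^2$. Choose $\eta>0$ so small that
\[
\theta=\sqrt{2\eta/\delta},\qquad\zeta=2\eta+T^2k^2\theta
\]
satisfy $T\zeta\le\eps/3$. Fix an integer $m\ge(2k(1+r)/\eta)^2$. Split $\mathcal X$ into finitely many bins $\beta$, on each of which every $f_i$ varies by at most $\eta/k$. Let $\mu_\beta=\mu(\cdot\mid\beta)$, with $\mu_\beta=\mu$ for null bins. Then
\begin{equation}
\label{eq:bins}
\sum_i\Big|\nu_i-\sum_\beta\nu_i(\beta)\mu_\beta\Big|\le\eta .
\end{equation}

\textit{Step 1: the classifier.} Apply Theorem~\ref{thm:denoise} with $\kappa=K\sqrt d$ and $\gamma=kd/n$. Let $\hat B$ be $\frac nd\hat P$ with entries clipped to $[0,1]$. Define the $Nk\times Nk$ matrix $M_{ui,vj}=|\hat B_{uv}-B_{ij}|$.

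A \textit{sketch} $\tilde z\in\mathbb R^{Nk}$ is $n/m$ times a sum of $m$ standard basis vectors, with repetition allowed. Let $\mathcal W$ be the set of $z\ge0$ that satisfy $\sum_iz_{ui}\le1$ for all $u$ and, for some sketch $\tilde z$,
\begin{gather}
\sum_{i,\beta}\Big|\frac1n\sum_{u:x_u\in\beta}z_{ui}-\nu_i(\beta)\Big|\le\eta,\label{eq:hist}\\
z^\top M\tilde z+\|M(z-\tilde z)\|_1\le\eta n^2.\label{eq:sketch}
\end{gather}
This is a union of at most $(Nk)^m$ polytopes. Each has a polynomial-size description with auxiliary variables for the absolute values. Since $0\le z\le1$, \eqref{eq:sketch} implies
\begin{equation}
\label{eq:quad}
z^\top Mz\le\eta n^2\quad\text{for all }z\in\mathcal W .
\end{equation}

Choose probability vectors $\pi_u$ on $[k]$ that attain
\[
v^*=\max_\pi\min_{z\in\mathcal W}\frac1n\sum_{u,i}\pi_{ui}z_{ui}.
\]
Dualizing the minimum over each nonempty polytope turns this into a linear program of polynomial size. The classifier draws the label of $u$ from $\pi_u$. If $\mathcal W$ is empty, it answers arbitrarily.

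\textit{Step 2: the genuine world lies in $\mathcal W$.} Let $z^*_{ui}=\one[u\in V,\,y_u=i]$. The certificate checks~\eqref{eq:hist} for $z^*$ and the two inequalities of Fact~\ref{fact}(ii). These checks involve only $(G,y)$, and they pass w.h.p. Suppose that they pass, and let $G'\in\mathcal B_{rn,\infty}(G)$ be arbitrary. At most $2n^2/d$ ordered pairs of genuine nodes meet $U(G)$. Theorem~\ref{thm:denoise} handles the other pairs, so for large $d$,
\[
z^{*\top}Mz^*\le n^2\Big(3\sqrt{Kk(1+r)}\,d^{-1/4}+\frac2d\Big)\le\frac{\eta n^2}2 .
\]

Form $\tilde z$ from $m$ independent uniform samples of the pairs $(u,y_u)$ with $u\in V$. Each coordinate of $M(z^*-\tilde z)$ has mean zero and standard deviation at most $n/(2\sqrt m)$. Some sketch therefore has
\[
\|M(z^*-\tilde z)\|_1\le Nkn/(2\sqrt m)\le\eta n^2/4 .
\]
At $z^*$, the left side of~\eqref{eq:sketch} is at most $z^{*\top}Mz^*+2\|M(z^*-\tilde z)\|_1\le\eta n^2$. Thus $z^*\in\mathcal W$, and the accuracy on $G'$ is at least $v^*$.

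\textit{Step 3: an approximate overlay.} By the minimax theorem, $v^*=\frac1n\sum_u\max_i\bar z_{ui}$, where $\bar z$ is the mean of some finitely supported distribution on $\mathcal W$. Draw $z^1,\dots,z^T$ independently from that distribution. View $z^t_u$ as a distribution on $\{0,\dots,k\}$ by placing its missing mass on $0$. With $\beta(u)$ the bin of $x_u$, put
\[
\omega_0=\frac1n\sum_u\mu_{\beta(u)}\otimes z^1_u\otimes\dots\otimes z^T_u .
\]
After averaging over the draws, the pattern entries of node $u$ are i.i.d.\ with law $\bar z_u$. By Lemma~\ref{lem:plur}, we can fix the draws so that
\[
\val(\omega_0)\le v^*+(1+r)/\sqrt T\le v^*+\eps/3 .
\]
We have $|\omega_0|=N/n\le1+r$. By~\eqref{eq:bins} and~\eqref{eq:hist}, the $k$ marginals in (O1) have total error at most $2\eta$ in each world.

For $t\ne t'$ and $i,j\ge1$, let
\[
\alpha^{tt'}_{ij}=\omega_0(s_t=i,\,s_{t'}=j)=\frac1n\sum_uz^t_{ui}z^{t'}_{uj}.
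\]
We have $|B_{ii'}-B_{jj'}|\le M_{ui,vi'}+M_{uj,vj'}$ for all $u,v$. Expanding the products and using~\eqref{eq:quad} therefore gives
\begin{equation}
\label{eq:cons}
\sum_{i,j,i',j'}\alpha^{tt'}_{ij}\alpha^{tt'}_{i'j'}\,|B_{ii'}-B_{jj'}|\le2\eta .
\end{equation}

\textit{Step 4: repair.} Delete from $\omega_0$ every event $\{s_t=i,\,s_{t'}=j\}$ with $\alpha^{tt'}_{ij}\le\theta$. This removes mass at most $T^2k^2\theta$. What remains satisfies (O2), because a violation would contribute more than $\theta^2\delta=2\eta$ to~\eqref{eq:cons}. In each world $t$, the remaining marginals $\nu^t_i$ satisfy $\sum_i|\nu^t_i-\nu_i|\le\zeta$.

Now treat the worlds in turn. At a point with feature $x$ and $s_t=i\geq1$, keep that entry with probability $\frac{\mathrm d(\nu^t_i\wedge\nu_i)}{\mathrm d\nu^t_i}(x)$, and otherwise reset it to $0$. This preserves (O2), the mass, and the marginals of the other worlds. Neither deleting nor resetting increases the value. Finally, add each deficit $\nu_i-\nu^t_i\wedge\nu_i$ on the private pattern with label $i$ in world $t$. This adds mass at most $T\zeta$ and value at most $\zeta$.

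The result is an overlay of mass at most $1+r+\eps$ and value at most $v^*+2\eps/3$. Hence $v^*\ge\Gamma(r+\eps)-2\eps/3$ for every attack. We may assume $\Gamma(r+\eps)>\eps$, as the claim is otherwise trivial. If its checks pass, the certificate outputs a fixed rational between $\Gamma(r+\eps)-\eps$ and $\Gamma(r+\eps)-2\eps/3$. Otherwise it outputs $0$.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:main}(a)]
Take an overlay $\omega$ with $|\omega|\le1+r-\eps$ and $\val(\omega)\le\Gamma(r-\eps)+\eps/2$. Draw an i.i.d.\ sequence $(x_u,s^u)_{u\ge1}$ from $\omega/|\omega|$. If $u$ and $v$ are both present in some world $t$, join them independently with probability $B_{s^u_ts^v_t}d/n$. By (O2), this probability does not depend on the choice of $t$. Leave all other pairs unjoined.

Let $G^t$ be induced by the first $n$ nodes present in world $t$, with labels $s^u_t$. By (O1), each $G^t$ has exactly the CSBM law. Let $G'$ be induced by the first $N=\lceil|\omega|n+n^{2/3}\rceil$ nodes. Each node is present in a given world with probability $1/|\omega|$, so w.h.p.\ $G'$ contains every $G^t$. Since $G'$ is dominated by $\mathbb G(N,d/n)$, its maximum degree is below $\ln n$ w.h.p. On these events, and for large $n$, $G'\in\mathcal B_{rn,\ln n}(G^t)$ for all $t$.

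The input $G'$ is the same whichever world is genuine. So the accuracy of any classifier, averaged over $t$, is at most $\frac1n\sum_{u\le N}\plur(s^u)$. This converges in probability to $\val(\omega)$. An attainable accuracy $a$ would hold w.h.p.\ in all $T$ worlds at once, which forces $a\le\val(\omega)<\Gamma(r-\eps)+\eps$.
\end{proof}

\subsection{The Coloring Attack and Its Consequences}
\label{app:attack}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Fix a proper coloring $\phi:[n]\to\mathbb F_q$ of $H$ and a set of $L$ slopes in $\mathbb F_q$. A \textit{line} is a map $\ell(j)=aj+e$, where $a$ is one of these slopes and $e\in\mathbb F_q$. There are $Lq$ lines, and $L$ of them pass through each point of $\mathbb F_q^2$.

Write $U=U(H)$ and $U^+=U^+(H)$. Let $\mathcal I$ consist of all features, the labels on $U^+$, and the edges of $G$ that touch $U$. Those edges depend on no label outside $U^+$. So, given $\mathcal I$, the label of a node $u\notin U^+$ has law $(f_i(x_u))_i$.

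Place $(G,y)$ on a uniformly random line. On every other line, place an independent sample from the law of $(G,y)$ given $\mathcal I$. Equivalently, the copies $(G^\ell,y^\ell)$ are i.i.d.\ given $\mathcal I$, and the genuine line is uniform and independent of them.

The nodes of $G'$ are those of $U$, together with all pairs $(u,j)$ with $u\notin U$ and $j\in\mathbb F_q$. Node $(u,j)$ has feature $x_u$. Embed $G^\ell$ on
\[
V^\ell=U\cup\{(u,\ell(\phi(u))):u\notin U\},
\]
and let $G'$ be the union of these graphs.

We check that $V^\ell$ induces exactly $G^\ell$. Consider an edge $uv$ of some $G^{\ell'}$ whose embedded endpoints both lie in $V^\ell$. If it touches $U$, then it belongs to every copy. Otherwise $\ell$ and $\ell'$ agree at $\phi(u)$ and $\phi(v)$. These colors differ because $uv$ is an edge of $H$, so $\ell=\ell'$.

At most $(q-1)n$ nodes lie outside $V^\ell$. Each has the form $(u,j)$ and has degree at most $L\deg_H(u)\le2Ld$. The attack is therefore within budget.

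Fix $u\notin U^+$, and condition on $\mathcal I$ and all copies. The genuine line passes through $(u,j)$ for a uniform $j$, and it is then uniform among the $L$ lines through that node. The output at $(u,j)$ does not depend on which line is genuine. Its chance of being correct is thus at most the plurality frequency of the $L$ labels $y^\ell_u$ on those lines. By Lemma~\ref{lem:plur}, this frequency has expectation at most $\mathbb E\max_if_i(x_u)+L^{-1/2}=a_0+L^{-1/2}$. Counting every node of $U^+$ as correct finishes the proof.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:main}(c)]
Let $L=\lceil16/\eps^2\rceil$ and $d\ge4/\eps$. For large $d$, the prime number theorem gives a prime $q\ge L$ in $[0.6\,d/\ln d,\ d/\ln d]$. Realize the CSBM as a thinning of $H\sim\mathbb G(n,d/n)$. By Fact~\ref{fact}(i) and Theorem~\ref{thm:attack}, an attack within budget leaves every classifier an expected accuracy of at most $a_0+\eps/2+o(1)$. Attaining $a_0+\eps$ would give at least $a_0+\eps-o(1)$.
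\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Keep the same $L$. For large $d$, choose a prime $q\ge L$ with $\sqrt d+1<q\le2\sqrt d$. Suppose that some classifier has a polynomial-time certificate at $(2n\sqrt d,2Ld)$ with $\xi\ge a_0+\eps$ w.h.p. We test an input graph $H$ as follows. If $|U^+(H)|>n/d$, answer ``planted''. Otherwise, average $\xi$ over $n$ independent thinnings of $H$. Answer ``random'' if the average exceeds $a_0+3\eps/4$, and ``planted'' otherwise.

Let $H$ be any $q$-colorable graph with $|U^+(H)|\le n/d$. The certificate is sound on every input, so Theorem~\ref{thm:attack} gives $\mathbb E\xi\le a_0+\eps/2$. By Hoeffding's inequality, the test answers ``planted'' w.h.p.

Now let $H\sim\mathbb G(n,d/n)$. It passes the first check w.h.p., and each thinning has the CSBM law. By Markov's inequality, w.h.p.\ all but $o(n)$ of the thinnings have $\xi\ge a_0+\eps$, so the test answers ``random''. Since $d<(q-1)^2$, this contradicts Conjecture~\ref{conj}.
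\end{proof}

\subsection{Evaluating $\Gamma$}
\label{app:gamma}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
(i) Monotonicity is immediate. By (O2) with $s=s'$, all nonzero entries of a pattern of positive mass have a common level $b(s)$. So $\plur(s)$ is at least the frequency of $h(x,b(s))$ in $s$. Integrating and using (O1) gives $\val(\omega)\ge a_1$ for every overlay.

For the converse, fix an integer $m$. Split $\mathcal X$ into finitely many bins $\beta$ on which every $m_{\beta i}=\lfloor mf_i\rfloor$ is constant. For each $\beta$ and $i$, create $m_{\beta i}$ \textit{cells} with label $i$, each carrying the measure $\mu|_\beta/m$. The cells with label $i$ carry at most $\nu_i$ in total, and the deficits sum to at most $k/m$. Name the cells by distinct elements of $\mathbb F_q$, for a large prime $q$.

The worlds are the $q^2$ maps $\ell(j)=aj+e$ on $\mathbb F_q$. In each world, independently shuffle the labels uniformly among the cells with the same bin and level. For each cell $j$ and each $j'\in\mathbb F_q$, put the measure of that cell on the following pattern: its entry in world $\ell$ is that world's label of $j$ if $\ell(j)=j'$, and is $0$ otherwise. Fill the deficits with private patterns.

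Each world contains one copy of each cell, so (O1) holds. Distinct points $(j,j')$ share at most one world, and each point has a single level, so (O2) holds. The mass is at most $q+q^2$.

Each cell has $q$ copies, and each copy receives i.i.d.\ labels in $q$ of the $q^2$ worlds. By Lemma~\ref{lem:plur}, the expected contribution of a cell to the value is at most its mass times the sum of $q^{-1/2}$ and its largest label probability. Over the cells of bin $\beta$ and level $b$, the mass times the largest label probability sums to
\[
\mu(\beta)\max_{i:B_{ii}=b}\frac{m_{\beta i}}m\le\int_\beta\max_{i:B_{ii}=b}f_i\,\mathrm d\mu .
\]
The private patterns contribute at most $k/m$. Some choice of shuffles therefore has value at most $a_1+q^{-1/2}+k/m$. Letting $m$ and $q$ grow proves (i).

(ii) Given a partial symmetry $\sigma$, take $T=2$. Put $\nu_i\wedge\nu_{\sigma(i)}$ on the pattern $(i,\sigma(i))$ for each $i\in C$, and fill the deficits with private patterns. This is an overlay with
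\begin{align}
|\omega|&=2-\sum_{i\in C}|\nu_i\wedge\nu_{\sigma(i)}|,\label{eq:mass}\\
\val(\omega)&=1-\frac12\sum_{i\ne\sigma(i)}|\nu_i\wedge\nu_{\sigma(i)}|.\label{eq:val}
\end{align}
Hence $\Gamma(r)<1$ for $r\ge r^*$.

Conversely, let $\val(\omega)<1$. By (O1), the fraction of nonzero entries of $s$ integrates to $1$. So some pattern of positive mass has different nonzero labels in two worlds $t,t'$. Let $\mathcal R$ be the set of $(i,j)\in[k]^2$ with $\omega(s_t=i,s_{t'}=j)>0$. By (O2), $B_{ii'}=B_{jj'}$ for all $(i,j),(i',j')\in\mathcal R$.

If $(i,j),(i,j')\in\mathcal R$, then $B_{jj}=B_{jj'}=B_{j'j'}$, so $j=j'$. The same holds with the coordinates exchanged. Thus $\mathcal R$ is the graph of a partial symmetry $\sigma$. The feature marginal on $\{s_t=i,s_{t'}=\sigma(i)\}$ is at most $\nu_i\wedge\nu_{\sigma(i)}$ by (O1). So $\sigma$ is harmful, and inclusion--exclusion on the two worlds shows that $|\omega|$ is at least the right side of~\eqref{eq:mass}. Therefore $|\omega|\ge1+r^*$.

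(iii) Here $a_1=a_0$ and $|\nu_1\wedge\nu_2|=1-a_0$. If $a_0=1$, the claim follows from (i). Otherwise the harmful symmetries are the swap and its nonempty restrictions, so $r^*=2a_0-1$. By~\eqref{eq:val}, the overlay of the swap has value $a_0$. Parts (i) and (ii) finish the proof.
\end{proof}

\end{document}
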